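\documentclass[journal,10pt,twoside,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\MT}{{M_\textnormal{T}}}
\newcommand{\MR}{{M_\textnormal{R}}}
\newcommand{\He}{\textnormal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Fmm}{\mathsf{F}^\textnormal{mm}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
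\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vdelta}{\bm{\delta}}
\newcommand{\vrho}{\bm{\rho}}

\begin{document}

\title{A Short Proof of Mismatched State Evolution\\
for I.I.D.\ Gaussian MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the state-evolution theorem on which Jeon,
Maleki, and Studer base their analysis of mismatched data detection in
massive multiple-input multiple-output (MIMO) systems. The theorem
describes any fixed number $T$ of iterations of approximate message
passing in the large-system limit, for an i.i.d.\ Gaussian channel and a
Lipschitz posterior mean computed from an arbitrary prior. Our starting
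point is that the detector is unaffected by a rotation of the receive
antennas, even one that depends on the data. An adaptive QR decomposition
then reduces the channel to $T+1$ rows, each of which is, up to a
vanishing error, a Gram--Schmidt vector of the estimation errors plus a
Gaussian vector. In this small system, state evolution follows from
Stein's lemma and the Pythagorean theorem. The proof yields almost-sure
convergence for complex and real systems. It needs no inverse Gram
matrices, non-degeneracy condition, or comparison process, and its only
probabilistic estimates are fourth-moment bounds.
\end{abstract}

\section{Introduction}

A multiple-input multiple-output (MIMO) receiver with $\MR$ antennas
observes $\vy=\bH\vs_0+\vn$ and has to estimate the vector
$\vs_0\in\CC^\MT$ of transmitted symbols. The channel matrix
$\bH\in\CC^{\MR\times\MT}$ is known, and $\vn$ is noise of power $N_0$ per
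antenna. Approximate message passing (AMP)~\cite{DMM} performs this task
by alternating matched filtering with a scalar denoiser. Jeon, Maleki, and
Studer~\cite{JMS} take the denoiser to be the posterior mean under a
deliberately mismatched prior, chosen to be cheap in hardware.

Their analysis rests on the mismatched state evolution (SE)
theorem~\cite[Thm.~1]{JMS}: for large i.i.d.\ Gaussian channels and a
Lipschitz posterior mean, the denoiser input behaves like $\vs_0$ plus
Gaussian noise whose variance obeys a scalar recursion. For the proof,
they refer to Bayati and Montanari~\cite[Thm.~1]{BM}. The difficulty is
that every iteration reuses $\bH$, so the iterates depend on the matrix
that multiplies them. The usual remedy tracks this dependence on both
sides of $\bH$. We show that one side suffices.

\subsection{Contributions}

We prove~\cite[Thm.~1]{JMS} without using any result on AMP. Throughout,
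the channel is i.i.d.\ Gaussian and the number $T$ of iterations is fixed.
\begin{itemize}
\item We reduce AMP exactly to a system with $T+1$ receive antennas
(Lemma~\ref{lem:qr}). After this step, no empirical distribution has to be
tracked on the receive side.
\item We deduce SE (Theorem~\ref{thm:se}) from this reduction and one
averaging lemma (Lemma~\ref{lem:stein}). The result is almost sure, and it
holds for all signal priors of finite variance and all Lipschitz denoisers
whose derivative is continuous almost everywhere. These include every
Lipschitz posterior mean.
\item In a supplement that the main proof does not use
(Proposition~\ref{prop:ext}), we treat arbitrary Lipschitz denoisers and
higher moments, provided that the predicted mean-square error (MSE) is
nonzero and the corresponding signal moments converge. This
recovers~\cite[Thm.~1]{BM} for every prior that is not a point mass.
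\end{itemize}

\subsection{Related Work}

The proof in~\cite{BM} uses Bolthausen's technique~\cite{Bol};
see~\cite{FVRS} for an exposition. One computes the law of $\bH$ given all
earlier products with $\bH$ and with its adjoint, and runs a joint
induction on both sides that must keep two Gram matrices invertible.
Berthier, Montanari, and Nguyen~\cite{BMN} organize the argument around an
auxiliary recursion and remove the non-degeneracy assumption by
perturbation. Other approaches, for related iterations, use Stein's
method~\cite{GSS}, diagram expansions~\cite{JP}, or the cavity
method~\cite{DGPZ}. Complex-valued SE is deduced from a real-valued
theorem in~\cite{KMCP}.

The simplest earlier arguments that we know, and the closest to ours,
orthogonalize the iterates. Lu~\cite{Lu} generates a random matrix one
direction at a time, a device applied to complex AMP in~\cite{CGOC}. Li
and Wei~\cite[Thm.~1]{LW} expand the iterates of AMP for regression in two
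families of Gaussian vectors, one for each side, and then bound two
remainders. Reeves~\cite{Ree} couples the symmetrized iteration to a
Gaussian comparison process. He controls the difference by a stability
estimate and concentration, assuming a positive definite SE covariance.
From these works we take the use of Gram--Schmidt vectors and the
completion of a projected Gaussian by independent noise. The use of
Stein's lemma to identify the Onsager term is already in~\cite{BM}.

The matrix factorization that we use is also known. It is Bartlett's
decomposition~\cite{Bar} with adaptively chosen pivots, which appears in
lower bounds for matrix--vector queries~\cite{SWYZ,BHSW};
see~\cite[Lem.~4.1]{Zha} for a rectangular version. We prove the form that
we need in Appendix~\ref{app:qr}.

What we have not seen before is its use to eliminate the receive side from
the proof of SE. Compared with~\cite{LW}, this removes one orthogonal
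basis, one Gaussian family, and one remainder. Compared with~\cite{Ree},
we need no symmetrization, comparison process, stability estimate, or
positive definiteness. Those two papers give finite-size bounds and cover
nonlinear residual updates. Neither feature is part
of~\cite[Thm.~1]{JMS}, and we do not obtain them.

\subsection{Notation}

Vectors and matrices are bold, $(\cdot)^\He$ is the conjugate transpose,
and $\langle\vx\rangle$ is the mean of the entries of $\vx$. Scalar
functions act entrywise. We write $\|\cdot\|_k$ for the entrywise $\ell^k$
norm and $\|\cdot\|=\|\cdot\|_2$. The first standard basis vector, in any
dimension, is $\vdelta$. The circularly symmetric complex Gaussian law of
variance $v$ is $\CN(0,v)$. For sequences of vectors indexed by $\MT$,
\begin{align*}
\vx\approx\vx' \quad\text{means}\quad \|\vx-\vx'\|=o(\sqrt{\MT}).
\end{align*}

\section{Mismatched State Evolution}

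\subsection{The Algorithm}

Fix $\beta>0$, $\mu\in\CC$, and Lipschitz functions $\F_t:\CC\to\CC$. Let
all entries of $\vs^1$ equal $\mu$, and let $\vr^0=\mathbf{0}$ and
$c_0=0$. For $t\ge1$, AMP computes
\begin{align}
\vr^t&=\vy-\bH\vs^t+c_{t-1}\vr^{t-1},\label{eq:r}\\
\vz^t&=\vs^t+\bH^\He\vr^t,\label{eq:z}\\
\vs^{t+1}&=\F_t(\vz^t),\qquad
c_t=\beta\langle\F_t'(\vz^t)\rangle.\label{eq:s}
\end{align}
The last term in~\eqref{eq:r} is the Onsager term. At points
$x+\mathrm{i}y$ where $\F$ is differentiable as a map of the plane,
$\F'=\frac12(\partial_x-\mathrm{i}\partial_y)\F$. On the remaining null
set, $\F'$ may be any bounded Borel function.

The detector of~\cite{JMS} takes $\mu$ to be the mean of the true prior
and $\F_t=\Fmm(\cdot,\tau^t)$, where $\tau^t>0$ is a tuning parameter and
\begin{align}\label{eq:pm}
\Fmm(z,\tau)=
\frac{\int s\,e^{-|z-s|^2/\tau}\,\tilde p(\mathrm{d}s)}
     {\int e^{-|z-s|^2/\tau}\,\tilde p(\mathrm{d}s)}
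\end{align}
is the posterior mean under a mismatched prior $\tilde p$. In this case
$\F_t'$ is real: it is the posterior variance divided by $\tau^t$.

\subsection{The Decoupling Property}

\begin{defi}
The \emph{large-system limit} is $\MT\to\infty$ with $\MT/\MR\to\beta$.
For arrays $\mathbf{X}$ with $\MT$ rows and a fixed number of columns, and
a random vector $X$ with $\Ex\|X\|^k<\infty$, we write
$\mathbf{X}\Rightarrow_k X$ if the average of $\psi$ over the rows of
$\mathbf{X}$ tends to $\Ex\psi(X)$ for every continuous $\psi$ with
$\psi(x)=O(1+\|x\|^k)$. We omit the index when $k=2$.
\end{defi}

For $k\ge1$, this is equivalent to weak convergence of the empirical law
of the rows together with convergence of its $k$th absolute moment, and
also to convergence in the Wasserstein distance of order
$k$~\cite[Def.~6.8, Thm.~6.9]{Vil}. Hence a Lipschitz map may be applied
to both sides, and a perturbation of $\ell^k$ norm $o(\MT^{1/k})$ does not
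change the limit.

\begin{asm}\label{asm:model}
Each channel matrix has i.i.d.\ $\CN(0,1/\MR)$ entries, and the channel
matrices are independent of the signals and the noise. Almost surely,
$\vs_0\Rightarrow S_0$ and $\|\vn\|^2/\MR\to N_0\in[0,\infty)$.
\end{asm}

\begin{asm}\label{asm:F}
Each $\F_t$ is Lipschitz, and $\F_t'$ is continuous at Lebesgue-almost
every point.
\end{asm}

By the strong law, Assumption~\ref{asm:model} covers i.i.d.\ symbols of
finite variance and i.i.d.\ Gaussian noise. The function~\eqref{eq:pm} is
smooth for every $\tilde p$, so for it Assumption~\ref{asm:F} is just the
Lipschitz hypothesis of~\cite[Thm.~1]{JMS}. The continuity condition also
holds for the linear, clipping, and max-log denoisers of~\cite{JMS}, which
are smooth off finitely many lines.

\begin{thm}\label{thm:se}
Let Assumptions~\ref{asm:model} and~\ref{asm:F} hold, let $Z\sim\CN(0,1)$
be independent of $S_0$, and define
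\begin{align}
\sigma_1^2&=N_0+\beta\,\Ex|\mu-S_0|^2,\notag\\
\sigma_{t+1}^2&=N_0+\beta\,\Ex|\F_t(S_0+\sigma_tZ)-S_0|^2.\label{eq:se}
\end{align}
Then, for every fixed $t\ge1$, almost surely in the large-system limit,
\begin{align}\label{eq:claim}
(\vs_0,\vz^t)\Rightarrow(S_0,S_0+\sigma_tZ),\qquad
\frac{\|\vr^t\|^2}{\MR}\to\sigma_t^2.
\end{align}
The same holds for real-valued systems, with real Gaussian variables and
the ordinary derivative.
\end{thm}

With $\mu=\Ex S_0$ and $\F_t=\Fmm(\cdot,\tau^t)$, the first limit
in~\eqref{eq:claim} is~\cite[Thm.~1]{JMS}. The second is the consistency
of the variance estimate used there. We write the proof for complex
systems. For real ones, replace unitary matrices by orthogonal ones and
drop the conjugates.

\section{State Evolution via QR Decomposition}

Fix a number $T$ of iterations. By conditioning, we treat $\vs_0$ and
$\vn$ as deterministic sequences with the limits stated in
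Assumption~\ref{asm:model}.

\subsection{Why Rotate the Receive Antennas?}\label{sec:rot}

In terms of the error $\ve^t=\vs^t-\vs_0$, steps~\eqref{eq:r}
and~\eqref{eq:z} read
\begin{align}\label{eq:err}
\begin{split}
\vr^t&=\vn-\bH\ve^t+c_{t-1}\vr^{t-1},\\
\vz^t&=\vs_0+\ve^t+\bH^\He\vr^t.
\end{split}
\end{align}
If $\bQ$ is unitary, replacing $(\bH,\vn)$ by $(\bQ\bH,\bQ\vn)$ turns
$\vr^t$ into $\bQ\vr^t$ and leaves $\ve^t$, $\vz^t$, and $c_t$ unchanged.
This holds for each realization, so $\bQ$ may depend on the entire run of
the algorithm. We use this freedom to move all residuals onto a few
antennas.

Let $\bPi_t$ be the projection onto the orthogonal complement of
$\ve^1,\ldots,\ve^t$, with $\bPi_0=\bI$. Define
\begin{align*}
\vu_0=\mathbf{0},\quad
\vu_t=\frac{\bPi_{t-1}\ve^t}{\|\bPi_{t-1}\ve^t\|},\quad
\bU=[\vu_0,\ldots,\vu_T],
\end{align*}
where $\vu_t=\mathbf{0}$ if the denominator vanishes. Then $\bU\bU^\He$ is
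the projection onto the span of $\ve^1,\ldots,\ve^T$. In particular, $\bU$
is a contraction, and
\begin{align}\label{eq:U}
\bU\vdelta=\mathbf{0},\qquad
\bU\bU^\He\ve^t=\ve^t\quad(t\le T).
\end{align}
The next lemma is proved in Appendix~\ref{app:qr}.

\begin{lem}\label{lem:qr}
Let Assumption~\ref{asm:model} hold and $\MR>T+1$. After adjoining
independent Gaussian variables to the probability space, there are a
random unitary $\bQ$ and an $\MT\times(T+1)$ matrix $\bB$ with i.i.d.\
$\CN(0,1/\MR)$ entries such that
\begin{align*}
\bQ\vn=\|\vn\|\vdelta,\qquad
\bQ\bH=\begin{bmatrix}\bR\\ \bK\bPi_T\end{bmatrix}
\end{align*}
for some $\bK$, where $\bR$ has $T+1$ rows and, almost surely,
\begin{align}\label{eq:R}
\|\bR^\He-\bU-\bB\|\to0.
\end{align}
\end{lem}

Each $\vr^t$ is a linear combination of $\vn,\bH\ve^1,\ldots,\bH\ve^t$.
Since $\bPi_T$ annihilates $\ve^1,\ldots,\ve^T$, the vector $\bQ\vr^t$
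vanishes beyond its first $T+1$ entries for $t\le T$. From now on, $\vr^t$
denotes this shortened vector in $\CC^{T+1}$. Its norm is unchanged,
and~\eqref{eq:err} holds with $(\bR,\|\vn\|\vdelta)$ in place of
$(\bH,\vn)$.

\subsection{The Onsager Term}

The residual still depends on $\bB$. Because its dimension is now fixed,
compactness makes this dependence harmless. The following lemma is proved
in Appendix~\ref{app:stein}.

\begin{lem}\label{lem:stein}
Let $\vs_0\Rightarrow S_0$, let $\bB$ be an $\MT\times(T+1)$ matrix with
i.i.d.\ $\CN(0,1/\MR)$ entries, and let $\F$ satisfy
Assumption~\ref{asm:F}. On an event of probability one,
$\bB^\He\ve^1\approx\mathbf{0}$, and all sequences $\vr\in\CC^{T+1}$ and
$\vz\in\CC^\MT$ with $\|\vr\|^2/\MR\to\sigma^2<\infty$ and
$\vz\approx\vs_0+\bB\vr$ satisfy
\begin{align}
(\vs_0,\vz)&\Rightarrow(S_0,S_0+\sigma Z),\label{eq:law}\\
\bB^\He(\F(\vz)-\vs_0)&\approx\beta\langle\F'(\vz)\rangle\,\vr.
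\label{eq:ons}
\end{align}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:se}}\label{sec:proof}

Work on the probability-one event given by the two lemmas. We show by
induction on $t\le T$ that
\begin{align}\label{eq:ind}
\frac{\|\ve^t\|^2}{\MR}\to\sigma_t^2-N_0,\qquad
\bB^\He\ve^t\approx c_{t-1}\vr^{t-1}.
\end{align}
For $t=1$, this follows from $\vs_0\Rightarrow S_0$ and
$\bB^\He\ve^1\approx\mathbf{0}$.

Assume~\eqref{eq:ind}. By~\eqref{eq:R}, we have
$\bR\ve^t\approx\bU^\He\ve^t+\bB^\He\ve^t$. The Onsager term
in~\eqref{eq:err} cancels the second summand, so
\begin{align*}
\vr^t\approx\|\vn\|\vdelta-\bU^\He\ve^t.
\end{align*}
By~\eqref{eq:U}, the two vectors on the right are orthogonal and have
norms $\|\vn\|$ and $\|\ve^t\|$. The Pythagorean theorem gives
$\|\vr^t\|^2/\MR\to\sigma_t^2$. Also by~\eqref{eq:U}, we have
$\bU\vr^t\approx-\ve^t$. Thus~\eqref{eq:err} and~\eqref{eq:R} yield
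\begin{align}\label{eq:dec}
\vz^t\approx\vs_0+\ve^t+\bU\vr^t+\bB\vr^t\approx\vs_0+\bB\vr^t.
\end{align}
Now apply Lemma~\ref{lem:stein} with $\F=\F_t$. The limit~\eqref{eq:law}
completes~\eqref{eq:claim} at iteration $t$. Since
$\ve^{t+1}=\F_t(\vz^t)-\vs_0$, that limit and~\eqref{eq:se} give the first
half of~\eqref{eq:ind} for $t+1$, and~\eqref{eq:ons} is the second half.
As $T$ was arbitrary, the theorem follows.\hfill$\square$

\section{Extensions}

The proof of Theorem~\ref{thm:se} does not use the results of this
section.

\subsection{Data-Driven Tuning}

In~\cite[Thm.~1]{JMS}, the parameters $\tau^t$ are fixed, whereas an
implementation computes them from the residual. Suppose that iteration $t$
uses $\Fmm(\cdot,\tilde\tau^t)$ with $\tilde\tau^t=h_t(\|\vr^t\|^2/\MR)$.
Assume that $h_t$ is positive, Borel, and continuous at $\sigma_t^2$, and
that $\Fmm(\cdot,\tau)$ is Lipschitz uniformly for $\tau$ near
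$\tau^t=h_t(\sigma_t^2)$. Then~\eqref{eq:claim} still holds, with
$\F_t=\Fmm(\cdot,\tau^t)$ in~\eqref{eq:se}.

Indeed, rotations preserve $\|\vr^t\|$, so Lemma~\ref{lem:qr} is
unaffected. The induction establishes~\eqref{eq:claim} before the $t$th
denoiser is applied, which gives $\tilde\tau^t\to\tau^t$. The
function~\eqref{eq:pm} and its derivative are jointly continuous in
$(z,\tau)$. Uniformly for $\tau$ near $\tau^t$, the former grows at most
linearly and the latter is bounded. By~\eqref{eq:claim}, replacing
$\tilde\tau^t$ by $\tau^t$ therefore changes $\ve^{t+1}$ by
$o(\sqrt{\MT})$ and $c_t$ by $o(1)$, which preserves~\eqref{eq:ind}.

\subsection{Rough Denoisers and Higher Moments}

The theorem of Bayati and Montanari is stated for all Lipschitz denoisers
and for test functions of any order $k\ge2$. Appendix~\ref{app:ext}
obtains both features from the same factorization.

\begin{prop}\label{prop:ext}
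Let Assumption~\ref{asm:model} hold, let each $\F_t$ be Lipschitz, and
suppose that $\sigma_t^2>N_0$ for all $t\le T$. Then~\eqref{eq:claim}
holds almost surely for $t\le T$, with no continuity condition on $\F_t'$.
If, in addition, $\vs_0\Rightarrow_kS_0$ almost surely for some $k>2$,
then~\eqref{eq:claim} holds with $\Rightarrow_k$. The same is true for
real-valued systems.
\end{prop}

The condition $\sigma_t^2>N_0$ holds for all $t$ unless $S_0$ is
deterministic. This is clear for $t=1$. If $\sigma_t>0$ and
$\F_t(S_0+\sigma_tZ)=S_0$ almost surely, then $\F_t$ is identically equal
to $s$ for almost every value $s$ of $S_0$, so $S_0$ is deterministic. The
only part of~\cite[Thm.~1]{BM} that we leave out is thus a point-mass
prior with zero predicted MSE at some iteration, combined with $k>2$ or a
derivative that violates Assumption~\ref{asm:F}. This case does not arise
in~\cite[Thm.~1]{JMS}.

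\section{Conclusions}

For an i.i.d.\ Gaussian channel, $T$ iterations of AMP see only $T+1$
rotated antennas, whose channel matrix is asymptotically $(\bU+\bB)^\He$.
In the residual, the Onsager term cancels the contribution of $\bB$. In
the matched-filter output, the current error cancels the contribution of
$\bU$. These two cancellations prove the mismatched SE theorem.

The reduction relies on the linearity of the residual update, so it does
not apply to receivers that process each antenna nonlinearly. Our
compactness argument also gives no rate. Replacing it by a quantitative
estimate could lead to short proofs of finite-size bounds.

\appendices

\section{Proof of Lemma~\ref{lem:qr}}\label{app:qr}

Call a matrix or vector \emph{standard} if its entries are i.i.d.\
$\CN(0,1/\MR)$. We rotate in steps $t=0,\ldots,T$. After step $t$, the
noise is $\|\vn\|\vdelta$ and the channel is
\begin{align}\label{eq:form}
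\begin{bmatrix}\bR_t\\ \bK_t\bPi_t\end{bmatrix},\qquad
\text{row $j$ of $\bR_t$}=\chi_j\vu_j^\He+\vb_j^\He\bPi_j,
\end{align}
for $j=0,\ldots,t$. Here, $\bR_t$ and $\vu_0,\ldots,\vu_t$ are measurable
with respect to the $\sigma$-field $\cF_t$ generated by
$(\chi_j,\vb_j)_{j\le t}$, and $\bK_t$ is standard and independent of
$\cF_t$.

At step $0$, rotate $\vn$ to $\|\vn\|\vdelta$. This rotation is
deterministic, so the channel remains standard. Call its first row
$\vb_0^\He$ and the rest $\bK_0$, and put $\chi_0=0$.

Suppose that step $t-1$ is complete. As in Section~\ref{sec:rot}, the
first $t-1$ iterations use only the rows $\bR_{t-1}$. Hence $\ve^t$ and
$\vu=\vu_t$ are $\cF_{t-1}$-measurable. Condition on $\cF_{t-1}$ and write
$\bK=\bK_{t-1}$. Put $\chi_t=\|\bK\vu\|$, and choose a unitary $\bQ_t$, as
a measurable function of $\bK\vu$, with $\bQ_t\bK\vu=\chi_t\vdelta$. With
a fresh standard vector $\va$, define
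\begin{align}\label{eq:refill}
\begin{bmatrix}\vb_t^\He\\ \bK_t\end{bmatrix}
=\bQ_t\bK(\bI-\vu\vu^\He)+\va\vu^\He.
\end{align}
The Gaussian matrix $\bK(\bI-\vu\vu^\He)$ is independent of $\bK\vu$, and
its law is invariant under left multiplication by a fixed unitary.
Therefore, given also $\bK\vu$, the matrix~\eqref{eq:refill} has the law
of $\bK(\bI-\vu\vu^\He)+\va\vu^\He$, which is standard. This includes the
case $\vu=\mathbf{0}$. So $\vb_t$ and $\bK_t$ are standard, and $\vb_t$,
$\bK_t$, and $(\cF_{t-1},\chi_t)$ are independent. Since
$\bPi_{t-1}=\vu\vu^\He+\bPi_t$ and $\vu^\He\bPi_t=\mathbf{0}$,
\begin{align*}
\bQ_t\bK\bPi_{t-1}
=\chi_t\vdelta\vu^\He
+\begin{bmatrix}\vb_t^\He\\ \bK_t\end{bmatrix}\bPi_t.
\end{align*}
Applying $\bQ_t$ to the lower block, on which the noise is zero, thus
gives~\eqref{eq:form} at step $t$.

Let $\bQ$ be the product of all the rotations, $\bR=\bR_T$, and
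$\bB=[\vb_0,\ldots,\vb_T]$. The matrix $\bB$ is standard, and column $t$
of $\bR^\He-\bU-\bB$ is
\begin{align}\label{eq:col}
(\chi_t-1)\vu_t-(\bI-\bPi_t)\vb_t.
\end{align}
The norm of each term has fourth moment $O(\MR^{-2})$. For the first, note
that $|\chi_t-1|\le|\chi_t^2-1|$ and that, given $\cF_{t-1}$ with
$\vu_t\ne\mathbf{0}$, the variable $\MR\chi_t^2$ is a sum of $\MR-t$
independent copies of $|Z|^2$. For the second, $\bI-\bPi_t$ is a
projection of rank at most $t$ that is independent of $\vb_t$. These
bounds are summable over $\MT$, so both terms tend to zero almost
surely.\hfill$\square$

\section{Proof of Lemma~\ref{lem:stein}}\label{app:stein}

Let $\bG=\sqrt{\MR}\,\bB$, and let $\vg=(g_0,\ldots,g_T)$ be a row of
i.i.d.\ $\CN(0,1)$ variables independent of $S_0$. Almost surely,
\begin{align}\label{eq:lln}
(\vs_0,\bG)\Rightarrow(S_0,\vg).
\end{align}
Indeed, for bounded continuous $\psi$, the average of $\psi$ over the rows
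of $(\vs_0,\bG)$ has independent terms. Its mean tends to
$\Ex\psi(S_0,\vg)$ and its fourth central moment is $O(\MT^{-2})$, so it
converges almost surely. A countable family of such $\psi$ determines weak
convergence. The same fourth-moment bound gives convergence of the
absolute moments of each column of $\bG$, and~\eqref{eq:lln} follows.

Fix a realization that satisfies~\eqref{eq:lln}; the rest is
deterministic. First,
\begin{align*}
\frac{\bB^\He\ve^1}{\sqrt{\MR}}=\frac{\bG^\He\ve^1}{\MR}
\to\beta\,\Ex[\vg^\He(\mu-S_0)]=\mathbf{0}.
\end{align*}
Next, every subsequence has a further subsequence along which
$\vr/\sqrt{\MR}$ tends to some $\vrho\in\CC^{T+1}$ with
$\|\vrho\|=\sigma$. It suffices to prove~\eqref{eq:law}
and~\eqref{eq:ons} along the latter. There, $\|\bG\|=O(\sqrt{\MT})$ gives
$\vz\approx\vs_0+\bG\vrho$, and so
\begin{align}\label{eq:joint}
(\vs_0,\bG,\vz)\Rightarrow(S_0,\vg,S_0+\vg\vrho).
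\end{align}
As $\vg\vrho\sim\CN(0,\sigma^2)$, this proves~\eqref{eq:law}.

Stein's lemma, which is integration by parts in the real and imaginary
directions, states that $\Ex[\bar Zf(Z)]=\Ex f'(Z)$ for Lipschitz $f$.
Apply it to each $g_j$ with the other variables fixed, noting that
$\zeta\mapsto\F(a+\rho_j\zeta)$ has derivative $\rho_j\F'(a+\rho_j\zeta)$.
With~\eqref{eq:joint}, we obtain
\begin{align*}
\frac{\bB^\He(\F(\vz)-\vs_0)}{\sqrt{\MR}}
&\to\beta\,\Ex\big[\vg^\He(\F(S_0+\vg\vrho)-S_0)\big]\\
&=\beta\,\Ex[\F'(S_0+\sigma Z)]\,\vrho.
\end{align*}
The vector $\beta\langle\F'(\vz)\rangle\vr/\sqrt{\MR}$ has the same limit.
If $\sigma=0$, this is because $\F'$ is bounded. If $\sigma>0$, then
$S_0+\sigma Z$ has a density, so $\F'$ is bounded and almost surely
continuous under its law. Weak convergence then gives
\begin{align}\label{eq:der}
\langle\F'(\vz)\rangle\to\Ex\F'(S_0+\sigma Z).
\end{align}
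This proves~\eqref{eq:ons}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

It suffices to prove the assertions at iteration $T$. If $\F_j$ is
constant, then $c_j=0$ and iteration $j+1$ starts a new run with that
constant as $\mu$. We may therefore assume that $\F_1,\ldots,\F_{T-1}$ are
not constant.

Number the entries of $\vr^t$ from $0$. By~\eqref{eq:form}, row $j$ of
$\bR$ annihilates $\ve^1,\ldots,\ve^{j-1}$. Hence
\begin{align}\label{eq:tri}
r^t_j=0\quad(j>t),\qquad r^t_t=-\chi_t\|\bPi_{t-1}\ve^t\|,
\end{align}
and $\vr^t$ is determined by $(\cF_{t-1},\chi_t)$. Given these variables,
$\vz^t$ is a fixed vector plus $r^t_t\bPi_t\vb_t$. It is thus Gaussian
with covariance $\kappa_t^2\bPi_t$, where $\kappa_t=|r^t_t|/\sqrt{\MR}$.

Let $\lambda_t$ be the least eigenvalue of the Gram matrix of
$\ve^1,\ldots,\ve^t$. We add to~\eqref{eq:ind} the hypothesis that, almost
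surely,
\begin{align}\label{eq:gram}
\liminf\lambda_t/\MT>0.
\end{align}
It holds for $t=1$ because $\sigma_1^2>N_0$. It implies that
$\vu_t\ne\mathbf{0}$ eventually, so that $\chi_t\to1$ and,
by~\eqref{eq:tri}, $\liminf\kappa_t>0$. To close the induction, we must
propagate~\eqref{eq:gram} and prove~\eqref{eq:der}, the only step that
used continuity of $\F_t'$.

\subsubsection{Propagation of~\eqref{eq:gram}}
Let $t<T$. Within any subsequence, pass to one along which
$\vr^j/\sqrt{\MR}\to\vrho^j$ for all $j\le t$. By~\eqref{eq:dec}
and~\eqref{eq:lln},
$(\ve^1,\ldots,\ve^{t+1})\Rightarrow(E_1,\ldots,E_{t+1})$, where
\begin{align*}
E_1=\mu-S_0,\qquad E_{j+1}=\F_j(S_0+\vg\vrho^j)-S_0.
\end{align*}
The variables $E_1,\ldots,E_t$ are linearly independent
by~\eqref{eq:gram}, and they are functions of $(S_0,g_0,\ldots,g_{t-1})$
by~\eqref{eq:tri}. Given this tuple, $E_{t+1}$ has positive variance,
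since $\rho^t_t\ne0$ and $\F_t$ is continuous and not constant. The
limiting Gram matrix is therefore nonsingular, which
proves~\eqref{eq:gram} for $t+1$.

\subsubsection{Proof of~\eqref{eq:der}}
Fix $\varepsilon>0$ and a Borel set $A$ of Lebesgue measure $|A|$, and let
$m=\lceil\varepsilon\MT\rceil$. Call a set $J$ of $m$ indices \emph{good}
if the diagonal entries of $\bI-\bPi_t$ on $J$ sum to at most $1/2$. The
whole trace is at most $t$, so any $2tm$ indices contain a good set. For
good $J$, the $J\times J$ submatrix of $\bPi_t$ has determinant at least
$1/2$, by the inequality $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$. If
$\kappa_t\ge\varepsilon$, the conditional density of
$(z^t_\ell)_{\ell\in J}$ is then at most $2C_\varepsilon^m$, with
$C_\varepsilon$ depending only on $\varepsilon$. A union bound over good
sets gives
\begin{align*}
\Pr\big[\kappa_t\ge\varepsilon,\
\#\{\ell:z^t_\ell\in A\}\ge2tm\big]
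\le2^{\MT+1}(C_\varepsilon|A|)^m.
\end{align*}
This is summable if $C_\varepsilon|A|\le4^{-1/\varepsilon}$.

By Lusin's theorem, there is such a set $A$, also satisfying
$|A|\le\varepsilon$, outside of which $\F_t'$ agrees with a continuous
function bounded by $L=\sup|\F_t'|$. Apply~\eqref{eq:law} to that function
and use the Borel--Cantelli lemma. Almost surely on the event
$\liminf\kappa_t>\varepsilon$,
\begin{align*}
&\limsup\big|\langle\F_t'(\vz^t)\rangle-\Ex\F_t'(S_0+\sigma_tZ)\big|\\
&\qquad\le2L\big(2t\varepsilon+\Pr[S_0+\sigma_tZ\in A]\big)
=O(\varepsilon),
\end{align*}
because $S_0+\sigma_tZ$ has a bounded density. Letting $\varepsilon\to0$
along a sequence proves~\eqref{eq:der} and the first assertion.

\subsubsection{Higher moments}
If $\vs_0\Rightarrow_kS_0$, the proof of~\eqref{eq:lln} gives
$(\vs_0,\bG)\Rightarrow_k(S_0,\vg)$. Suppose that
$\|\ve^j\|_k=O(\MT^{1/k})$ for $j\le t$, which is true for $t=1$.
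By~\eqref{eq:col} and~\eqref{eq:tri}, the remainder
\begin{align*}
\vd=\vz^t-\vs_0-\bB\vr^t=\ve^t+(\bR^\He-\bB)\vr^t
\end{align*}
is a linear combination of $\ve^1,\ldots,\ve^t$. Its coefficients tend to
zero by~\eqref{eq:dec} and~\eqref{eq:gram}, so $\|\vd\|_k=o(\MT^{1/k})$.
Along a subsequence with $\vr^t/\sqrt{\MR}\to\vrho$, we thus have
$\|\vz^t-\vs_0-\bG\vrho\|_k=o(\MT^{1/k})$. Hence~\eqref{eq:joint}, and
with it~\eqref{eq:claim}, holds with $\Rightarrow_k$. Since $\F_t$ is
Lipschitz, $\|\ve^{t+1}\|_k=O(\MT^{1/k})$, which completes the
induction.\hfill$\square$

\end{document}
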